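# Wigner-Smith matrix of the Anderson model in arbitrary dimension: a logarithmic sum rule which characterises localisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reflection of a wave on one face of a cube of side $L$ of the Anderson model in dimension $d\ge2$, with periodic lateral boundaries and one channel per surface site. The site energies are i.i.d., with a bounded, continuous and strictly positive density and a finite moment of some positive order. Let $m_L(T)$ be the mean proper time delay, truncated at $T$. We determine the limit of $m_L(T)/\ln T$ for $T\to\infty$ and $L/\ln T\to\infty$, at every energy and every disorder strength. If the energy is localised, in the sense of exponentially decaying fractional moments, the limit is $\pi\rho\,\xi$, where $\rho$ is the density of states and $\xi$ the decay length of the typical Green function. At any other energy the limit is infinite. The $1/\tau^2$ tail of disordered wires therefore holds, in logarithmic mean, in every dimension, and in this form it is equivalent to localisation. The same statements hold for the absorption coefficient at weak absorption. We also prove that $\xi$ exists and diverges at any mobility edge.

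## 1. Introduction

The time that a wave spends inside a scatterer can be read from the energy dependence of the $N\times N$ scattering matrix $\mathcal S$. The relevant object is the Wigner-Smith matrix [1,2]

$$\mathcal Q=-\mathrm i\,\mathcal S^\dagger\partial_E\mathcal S ,\tag{1}$$

whose eigenvalues $\tau_1,\dots,\tau_N$ are the proper time delays. Their statistics are well understood when the geometry is simple. For a chaotic cavity, their inverses form a Laguerre ensemble [3]. For a semi-infinite, weakly disordered wire with one channel, the distribution is [4]

$$P(\tau)=\frac{\tau_\xi}{\tau^2}\,\mathrm e^{-\tau_\xi/\tau},\qquad \tau_\xi=\frac{\xi}{v}=\pi\rho\,\xi ,\tag{2}$$

where $v$ is the group velocity, $\rho$ the density of states and $\xi$ the localisation length. The tail is due to narrow resonances; see [7] for recent results at finite length and [8] for a rigorous study of one-dimensional resonances. For $N$ statistically equivalent channels, Beenakker and Brouwer [5] found another Laguerre ensemble. Grabsch and Texier [6] explained it by representing a symmetrised form of $\mathcal Q$ as an exponential functional of a matrix Brownian motion.

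In dimension $d\ge2$, the available results rest on the nonlinear sigma model, on scaling arguments and on numerics [9,10]. Ossipov [11] proposed to base a theory of Anderson localisation in any dimension on the density of the proper time delays. Grabsch and Texier [6] recovered his equation within their isotropic model, and concluded that it only describes wires. This leaves two questions open.

- What is the law of long delays in an Anderson insulator of dimension $d\ge2$?
- Does this law, which is measured at the surface, decide whether the bulk is localised?

Geometry matters for both. On a tree, the exponent in (2) is reported to change already inside the localised phase [12]. We address the two questions on $\mathbb Z^d$, with no weak disorder or isotropy assumption.

### 1.1 The model

The Anderson Hamiltonian is

$$(H\phi)(x)=-\sum_{y\sim x}\phi(y)+V_x\,\phi(x),\qquad x\in\mathbb Z^d,\quad d\ge2 .\tag{3}$$

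We write $\langle\cdots\rangle$ for the disorder average and assume throughout:

**(H)** The $V_x$ are i.i.d. Their density $p$ is bounded, continuous and strictly positive on $\mathbb R$, and $\langle|V_0|^\alpha\rangle<\infty$ for some $\alpha>0$.

Gaussian and Cauchy disorder of any strength are covered. The box distribution is not.

Let $g_\eta=(H-E-\mathrm i\eta)^{-1}$. Following Aizenman and Molchanov [13], we call the energy $E$ **localised** if, for some $s\in(0,1)$ and $C,c>0$,

$$\langle|g_\eta(x,y)|^s\rangle\le C\,\mathrm e^{-c|x-y|}\qquad\text{for all }x,y\text{ and }0<\eta\le1 .\tag{4}$$

The sample is $\Lambda_L=\{0,\dots,L-1\}\times(\mathbb Z/L\mathbb Z)^{d-1}$, with Hamiltonian $H_L$ given by (3). Each of the $N=L^{d-1}$ sites of the face $x_1=0$ is coupled to one channel, with a fixed, energy independent strength $\kappa>0$. If $P$ is the projector on this face,

$$G_\eta=(H_L-E-\mathrm i\kappa P-\mathrm i\eta)^{-1},\qquad \mathcal S_\eta=\mathbf 1_N+2\mathrm i\kappa\,PG_\eta P .\tag{5}$$

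The matrix $\mathcal S=\mathcal S_0$ is unitary, and $\eta>0$ describes uniform absorption with absorption time $T=1/(2\eta)$.

Let $\mathcal N_L(\tau)$ be the mean fraction of proper time delays larger than $\tau$. We study the truncated mean delay and the absorption coefficient,

$$m_L(T)=\frac1N\Big\langle\sum_j\min(\tau_j,T)\Big\rangle=\int_0^T\mathcal N_L(\tau)\,\mathrm d\tau ,\qquad A_L(T)=\frac1N\big\langle\mathrm{tr}(\mathbf 1_N-\mathcal S_\eta^\dagger\mathcal S_\eta)\big\rangle .\tag{6}$$

### 1.2 Statement of the main results

**Theorem 1.** *Assume (H), fix $E\in\mathbb R$ and $\kappa>0$, and let $T\to\infty$ with $L/\ln T\to\infty$.*

*(a) Suppose that $E$ is localised. Then $g=\lim_{\eta\to0}g_\eta$ exists entrywise in probability. The limits*

$$\rho=\lim_{\eta\to0}\frac1\pi\langle\mathrm{Im}\,g_\eta(0,0)\rangle ,\qquad \frac1\xi=-\lim_{n\to\infty}\frac1n\ln|g(0,ne_1)|\quad(\text{in }L^1)\tag{7}$$

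*exist and are deterministic, positive and finite. Moreover*

$$\boxed{\ \lim\frac{m_L(T)}{\ln T}=\lim\frac{T A_L(T)}{\ln T}=\pi\rho\,\xi\ }\tag{8}$$

*(b) If $E$ is not localised, both ratios in (8) tend to $+\infty$.*

By (6), Eq. (8) says that $\tau\,\mathcal N_L(\tau)$ tends to $\pi\rho\xi$ on average over $\ln\tau$. This is the tail of (2), with the same amplitude, independent of $\kappa$. Since $L$ may grow arbitrarily fast, the theorem includes the case where the thermodynamic limit is taken first.

**Theorem 2.** *Under (H), the set of localised energies is open. When $E$ tends, within this set, to a finite boundary point, both $\xi$ and $\rho\,\xi$ tend to infinity.*

The closest result to Theorem 1(b) that we know is the characterisation of localisation by Germinet and Klein [15]. It uses high moments of a wave packet in the bulk. Our hypothesis is one averaged quantity at a surface, and it only gives information on the normal direction. The main new step is to show that decay in one direction suffices (Proposition 4).

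Several tools are borrowed. Averaging over one site energy goes back to [13,21], and the link between delay and absorption to [5,23]. A norm governing the decay of the Green function was constructed by Zerner [16] below the spectrum, where there is no interference. Our construction inside the spectrum follows the shape theorem of first passage percolation [17]. Section 6.1 adapts the averaged Busemann functions of [18], and Section 6.3 uses the surface bound on the number of solutions from [19]. The appendix adapts [14,20].

### 1.3 Outline

Section 2 reduces $m_L$ and $A_L$ to single-site quantities. Section 3 shows that $-\ln|G(x,y)|$ behaves like a distance. Section 4 proves Theorem 1(a). Section 5 deduces Theorems 1(b) and 2 from Proposition 4, which is proved in Section 6 and the appendix. Section 7 compares the result with the isotropic wire.

## 2. Wigner-Smith matrix, absorption and escape probability

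The matrix $G_\eta$ is symmetric, and $G_0$ exists almost surely. With $\mathrm{Im}\,G=(G-G^\dagger)/2\mathrm i$, we have

$$\mathrm{Im}\,G_\eta=G_\eta^\dagger(\kappa P+\eta)G_\eta=G_\eta(\kappa P+\eta)G_\eta^\dagger .\tag{9}$$

Set $\mathcal Q_\eta=2\kappa PG_\eta^\dagger G_\eta P$. Eq. (9) gives $\mathbf 1_N-\mathcal S_\eta^\dagger\mathcal S_\eta=\mathcal Q_\eta/T$, so that $\mathcal Q_\eta\le T$. It also gives $\mathcal S^\dagger PG_0=PG_0^\dagger$. Since $\partial_EG_0=G_0^2$, we obtain $\mathcal Q=\mathcal Q_0$.

With $X=G_0^{-1}$, we have $G_\eta=X(X-\mathrm i\eta)^{-1}G_0$ and

$$\|(X-\mathrm i\eta)v\|^2=\|Xv\|^2+\eta^2\|v\|^2+2\eta\kappa\|Pv\|^2\ge\|Xv\|^2 .$$

Hence $\mathcal Q_\eta\le\mathcal Q$, and therefore $\mathrm{tr}\,\mathcal Q_\eta\le\sum_j\min(\tau_j,T)$.

The nonzero $\tau_j$ are the nonzero eigenvalues of $2\kappa G_0PG_0^\dagger=2\,\mathrm{Im}\,G_0$. We apply Jensen's inequality to the concave function $\min(\cdot,T)$ and use translation invariance along the face. With $x_n=ne_1$, this gives

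$$TA_L(T)\le m_L(T)\le\sum_{n=0}^{L-1}\big\langle\min\big(2\,\mathrm{Im}\,G_0(x_n,x_n),T\big)\big\rangle .\tag{10}$$

Computing $\mathrm{tr}\,\mathcal Q_\eta$ in two ways, we also have, for any site $u$ of the face,

$$TA_L(T)=2\kappa\big\langle\|G_\eta\delta_u\|^2\big\rangle=2\kappa\sum_n\big\langle\|PG_\eta\delta_{x_n}\|^2\big\rangle .\tag{11}$$

The dependence of a Green function on one site energy is given by the Schur complement formula

$$G=G^{(x)}+\frac{\psi\,\psi^{\mathrm T}}{V_x-\Sigma},\qquad \psi=\frac{G\delta_x}{G(x,x)} .\tag{12}$$

Here $G^{(x)}$ is the Green function with the site $x$ removed. None of $G^{(x)}$, $\psi$ and $\Sigma$ depends on $V_x$. For $G=G_\eta$, Eq. (9) gives $\mathrm{Im}\,\Sigma=\kappa\|P\psi\|^2+\eta\|\psi\|^2$. We write $\Sigma_n$ for the self-energy at $x_n$.

Let $\tilde p$ be the Poisson extension of $p$ to the closed upper half-plane. It is bounded, continuous and strictly positive. If $\mathrm{Im}\,\Sigma>0$, the average of $\mathrm{Im}\,G(x,x)$ over $V_x$ equals $\pi\tilde p(\Sigma)$; otherwise it vanishes. Thus (11) becomes

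$$\boxed{\ TA_L(T)=2\pi\sum_n\big\langle\tilde p(\Sigma_n)\,\theta_n\big\rangle\ },\qquad \theta_n=\frac{\kappa\|PG_\eta\delta_{x_n}\|^2}{\kappa\|PG_\eta\delta_{x_n}\|^2+\eta\|G_\eta\delta_{x_n}\|^2}.\tag{13}$$

Since $\int\min(2\Gamma/v^2,T)\,\mathrm dv=4\sqrt{2\Gamma T}$, Eq. (10) gives, with $\Sigma_n$ now taken at $\eta=0$,

$$m_L(T)\le\sum_n\Big\langle\min\Big(2\pi\tilde p(\Sigma_n),\,C\sqrt{T\,\mathrm{Im}\,\Sigma_n}\Big)\Big\rangle .\tag{14}$$

These formulas suggest (8), along the lines of the resonance picture of [4]. The number $\theta_n$ is the probability that a wave emitted at depth $n$ escapes before it is absorbed. In an insulator, the escape rate should be of order $\mathrm e^{-2n/\xi}$. The layers which contribute are then those of depth smaller than

$$n_*=\frac{\xi}{2}\,\ell,\qquad \ell=\ln T ,$$

and each of them contributes $2\pi\rho$. The next two sections turn this picture into a proof.

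## 3. The attenuation as a random distance

We call *admissible* a Green function $G=(H_D-E-\mathrm iW)^{-1}$, where $D$ is a subset of $\mathbb Z^d$ or of $\Lambda_L$, and $W$ is deterministic and diagonal with $0\le W\le\kappa+1$. If $D$ is infinite we require $\inf W>0$. The *attenuation* is

$$a(x,y)=-\ln|G(x,y)|=a(y,x).$$

In this section, constants depend only on $d$, $p$, $\alpha$, $\kappa$ and a bound on $|E|$. We set $s_0=\min(1/4,\alpha/2)$.

### 3.1 Averages of multi-affine polynomials

**Lemma 1.** *Let $q\neq0$ be a complex polynomial in $k$ site energies, of degree at most one in each. Let $[q]$ be the largest modulus of its coefficients. Then $\langle|q|^s\rangle\le C_k[q]^s$ for $-s_0\le s\le s_0$.*

*Proof.* The case $s\ge0$ is immediate. Let $0<t\le s_0$. As $p$ is bounded, $\langle|V+z|^{-2t}\rangle\le C$ for all complex $z$. For $|z|>1$, we separate the event $|V|>|z|/2$ and use the Cauchy-Schwarz inequality on it:

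$$\langle|V+z|^{-t}\rangle\le C|z|^{-t}+C|z|^{-\alpha/2}\le C|z|^{-t}.$$

Hence $\langle|bV+b'|^{-t}\rangle\le C\max(|b|,|b'|)^{-t}$. Now write $q=bV_k+b'$. One of the polynomials $b,b'$ has the same coefficient norm as $q$, and induction on $k$ concludes. ∎

### 3.2 Triangle inequality and lower bound

**Lemma 2.** *Every admissible Green function has the following properties.*

*(i) The average of $|G(x,y)|^{s_0}$ over $V_x,V_y$ is at most $C$, whatever the other site energies.*

*(ii) For all $\epsilon>0$, each of the events*

$$|G(x,z)|<\epsilon\,|G(x,y)|\,|G(y,z)|\qquad\text{and}\qquad\|G\delta_x\|<\epsilon\,|G(x,y)|\,\|G\delta_y\|$$

*has probability at most $C\epsilon$.*

*(iii) If $x,y$ are joined by a path of length $r$ in $D$, then $\big\langle\exp\big(c\,|a(x,y)|/(r+1)\big)\big\rangle\le C$.*

*Proof.* (i) For $x=y$, apply Lemma 1 to $V_x-\Sigma$. For $x\ne y$, the restriction of $G$ to $\{x,y\}$ is $(\mathrm{diag}(V_x,V_y)-M)^{-1}$, with $M$ symmetric and independent of $V_x,V_y$. Thus $G(x,y)=M_{12}/q$, where

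$$[q]=\max(1,|M_{11}|,|M_{22}|,|\det M|).$$

Since $|M_{12}|^2\le|M_{11}M_{22}|+|\det M|\le2[q]^2$, Lemma 1 applies.

(ii) Use (12) at the site $y$, and put $w=V_y-\Sigma$. The first event is empty if $\psi(x)\psi(z)=0$. Otherwise

$$\frac{G(x,z)}{G(x,y)G(y,z)}=w(1+bw),$$

with $b$ independent of $V_y$. Suppose that $|w(1+bw)|<\epsilon$. If $|bw|\le1/2$, then $|w|<2\epsilon$. If $|bw|>1/2$, then $|w+1/b|<2\epsilon$. So $V_y$ lies in a set of measure at most $8\epsilon$.

For the second event, apply the same argument to $v^\dagger G\delta_x/\big(G(x,y)\,v^\dagger G\delta_y\big)$. Here $v=\psi/\|\psi\|$, which does not depend on $V_y$.

(iii) The negative part of $a$ is controlled by (i). For the positive part, first let $y$ be equal or adjacent to $x$. Let $B$ consist of $x$ and its neighbours in $D$. Then $G|_B=(V_B+M)^{-1}$, with $M$ independent of the site energies in $B$.

By Cramer's rule, $G(x,y)=q/\det(V_B+M)$. The site $x$ has no neighbour in $D\setminus B$, so $M_{xy}=-1$ if $y\neq x$. In both cases, the monomial $\prod_{u\in B\setminus\{x,y\}}V_u$ therefore has coefficient $\pm1$ in the cofactor $q$. Lemma 1 gives $\langle|q|^{-s_0}\rangle\le C$.

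The entries of $M$ have a bounded moment of order $s_0$, by (i) applied to $D\setminus B$. By Hölder's inequality, $\langle|G(x,y)|^{-c}\rangle\le C$ for some $c>0$.

Next, (ii) can be written as

$$a(x,z)\le a(x,y)+a(y,z)+X_{xyz},\qquad X_{xyz}\ge0,\quad\mathbb P(X_{xyz}>t)\le C\mathrm e^{-t}.\tag{15}$$

Along a path of length $r\ge1$, this bounds $a(x,y)$ by a sum of at most $2r$ variables with bounded exponential moments. Convexity of the exponential concludes. ∎

In particular, $\Sigma=V_x-1/G(x,x)$ is tight, uniformly in all parameters. Hence there is $p_0>0$ such that

$$\mathbb P\big(\tilde p(\Sigma)\ge p_0\big)\ge7/8 .\tag{16}$$

### 3.3 From one pair of sites to all pairs

The bounds (15) and (iii), and the unconditional form of (i), pass to limits in law. Let $\square_R=\{x\in\mathbb Z^d:|x|_\infty\le R\}$.

**Lemma 3.** *Let $G$ be a random symmetric kernel on $\mathbb Z^d$ which satisfies these bounds, and let $\gamma$ be a seminorm on $\mathbb R^d$, possibly random. Suppose that, for every $\delta>0$, the inequality*

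$$a(x,y)\ge\gamma(x-y)-\delta R\tag{17}$$

*has probability tending to one as $R\to\infty$, uniformly in $x,y\in\square_R$. Then, for every $\delta>0$, it holds for all $x,y\in\square_R$ simultaneously, with probability tending to one.*

*Proof.* Let $\pi_j$ round each coordinate towards zero to a multiple of $2^j$. Put

$$\omega_j=\max_{x\in\square_R}a(\pi_jx,\pi_{j+1}x)_+ .$$

For $2^j\le R$, this maximum involves at most $C(R/2^j)^d$ pairs, each at distance at most $C2^j$. Hence (iii) gives $\langle\omega_j\rangle\le C2^j\ln(2R/2^j)$. Likewise, the maximum $X^*$ of $X_{xyz}$ over $\square_R$ has mean at most $C\ln R$.

Choose $J$ with $2^J\le\epsilon R<2^{J+1}$. By (15), for all $x,y\in\square_R$,

$$|a(x,y)-a(\pi_Jx,\pi_Jy)|\le2\sum_{j<J}(\omega_j+X^*).$$

The right side has mean at most $C\epsilon\ln(1/\epsilon)R+C\ln^2R$. The map $\pi_J$ takes at most $C\epsilon^{-d}$ values, so the hypothesis applies to all pairs of them at once. Finally, $\gamma$ is almost surely Lipschitz. Let $R\to\infty$ and then $\epsilon\to0$. ∎

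## 4. Localised energies: proof of the sum rule

In this section $E$ is localised, and constants may depend on those in (4). We estimate fractional moments of sums of products by Hölder's inequality and $(\sum b_i)^s\le\sum b_i^s$. The positive constants $s$ and $c$ may decrease from one line to the next.

### 4.1 The localisation length

The resolvent identity and (4) give $\langle|g_\eta(x,y)-g_{\eta'}(x,y)|^s\rangle\le C|\eta-\eta'|^s$. So the limit $g$ exists. It is symmetric and translation covariant, solves $(H-E)g=1$, and satisfies (4) and the bounds of Section 3.3.

The self-energy of $g_\eta$ at the origin converges in probability to $\Sigma_\infty=V_0-1/g(0,0)$. Therefore $\rho=\langle\tilde p(\Sigma_\infty)\rangle$, and (16) gives $\rho\ge7p_0/8$.

Let $a$ be the attenuation of $g$, and let $\bar a(x)=\langle a(0,x)\rangle$. By (15), (4) and Lemma 2(iii),

$$\bar a(x+y)\le\bar a(x)+\bar a(y)+C,\qquad c|x|-C\le\bar a(x)\le C(1+|x|).$$

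Hence $\gamma(x)=\lim_k\bar a(kx)/k$ exists and extends to a norm on $\mathbb R^d$, with $\bar a\ge\gamma-C$.

Apply (15) along $0,x,2x,\dots$ and use the ergodic theorem:

$$\limsup_{k\to\infty}\big\langle\big(a(0,kx)/k-\bar a(x)\big)_+\big\rangle\le C .\tag{18}$$

We also have $\langle|a(0,y)-a(0,y')|\rangle\le C(1+|y-y'|)$. Replace $x$ by a large multiple of $x$ in (18), and approximate all directions by finitely many rational ones. This gives $\langle(a(0,y)-\gamma(y))_+\rangle=o(|y|)$. Since $\bar a\ge\gamma-C$, we conclude that

$$\langle|a(0,y)-\gamma(y)|\rangle=o(|y|).\tag{19}$$

This proves (7), with $\xi=1/\gamma(e_1)$. Convexity and the lattice symmetries give $\gamma(y)\ge|y|_\infty/\xi$. By Lemma 3, for any $\delta>0$ and with probability tending to one as $n\to\infty$,

$$|g(0,y)|\le\mathrm e^{-|y|_\infty/\xi+\delta n}\qquad\text{for all }y\in\square_n .\tag{20}$$

### 4.2 Comparison between the sample and the bulk

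Couple the potentials on $\mathbb Z^d$ and $\Lambda_L$ so that they agree for $0\le y_1<L$ and $|y_2|,\dots,|y_d|<L/2$. Let $B\ni x_n$ be a box in this region which does not touch its lateral or rear sides, and let $\varphi=g\delta_{x_n}$. Applying $G_\eta^{-1}$ to $1_B\varphi$ gives

$$G_\eta\delta_{x_n}=1_B\varphi-G_\eta f+\mathrm i\eta\,G_\eta1_B\varphi .\tag{21}$$

The source $f$ is supported on those sites of the sample which belong to an edge of $\mathbb Z^d$ leaving $B$. It satisfies $|f(y)|\le C\max_{|y'-y|\le1}|\varphi(y')|$. If $B$ touches the face, $f$ includes the term $-\mathrm i\kappa P1_B\varphi$.

For $3\le n\le L/4$, take $B=x_n+\square_{n-2}$. Then (4) and Lemma 2(i) give

$$\langle|G_\eta(y,x_n)-g(y,x_n)|^s\rangle\le C(\mathrm e^{-cn}+\eta^s),\qquad y\in B,\quad0\le\eta\le1 .\tag{22}$$

Consequently,

$$\langle\tilde p(\Sigma_n)\rangle\to\rho\qquad\text{as }n\to\infty\text{ and }\eta\to0\text{ (or }\eta=0\text{), with }n\le L/4 .\tag{23}$$

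### 4.3 Upper bound

Take $\eta=0$, and let $F(y)=\sqrt\kappa\,\|PG_0\delta_y\|$. Since $F(y)^2=\mathrm{Im}\,G_0(y,y)$, we have $\langle F(y)^2\rangle\le C$. For $3\le n\le L/4$ and the same cube $B$, Eq. (21) gives

$$F(x_n)\le\sum_y|f(y)|\,F(y).\tag{24}$$

It follows that $\langle F(x_n)^s\rangle\le C\mathrm e^{-cn}$.

This bound extends to $n>L/4$. Indeed, let $G_D$ be the Green function of the part $y_1>\lfloor L/4\rfloor$ of the sample. The resolvent identity gives

$$F(x_n)\le\sum_{y_1=\lfloor L/4\rfloor}F(y)\,|G_D(y+e_1,x_n)|,$$

and the right side has a fractional moment at most $CL^{d-1}\mathrm e^{-cL}$.

Now $\mathrm{Im}\,\Sigma_n=F(x_n)^2/|G_0(x_n,x_n)|^2$. By Lemma 2(iii),

$$\langle(\mathrm{Im}\,\Sigma_n)^s\rangle\le C\mathrm e^{-cn}\qquad\text{for all }n.\tag{25}$$

Inserting (20) into (24) instead, we obtain, for every $\delta>0$,

$$\mathbb P\big(\mathrm{Im}\,\Sigma_n\le\mathrm e^{-2(1-\delta)n/\xi}\big)\to1\qquad\text{as }n\to\infty,\ n\le L/4 .\tag{26}$$

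Fix a small $\epsilon$ and a large $K$, and split the sum (14) into three parts.

- The layers $n\le(1+\epsilon)n_*$ contribute at most $2\pi\rho(1+\epsilon)n_*+o(\ell)$, by (23).
- For $(1+\epsilon)n_*<n\le K\ell$, Eq. (26) shows that $T\,\mathrm{Im}\,\Sigma_n\to0$ in probability, uniformly in $n$. As $\tilde p$ is bounded, these layers contribute $o(\ell)$.
- For $n>K\ell$, each term is at most $CT^s\mathrm e^{-cn}$, by (25). Their sum is $o(1)$ if $K$ is large.

Hence

$$\limsup\frac{m_L(T)}{\ell}\le\pi\rho\,\xi .\tag{27}$$

### 4.4 Lower bound

Take $\eta=1/(2T)$ and $\epsilon\ell\le n\le(1-\epsilon)n_*$. We show that $\theta_n\to1$ in probability, uniformly in this range.

*The escaping flux.* Let $a_\eta$ be the attenuation of $G_\eta$, and fix an integer $k$. By (22) and the uniform integrability given by Lemma 2(iii),

$$\langle|a_\eta(x_j,x_{j+k})-a(x_j,x_{j+k})|\rangle\to0\qquad\text{as }j\to\infty,\ \eta\to0,\ j\le L/4 .$$

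Apply (15) along the axis in steps of length $k$. As in (18),

$$\limsup\big\langle\big(a_\eta(0,x_n)/n-\bar a(ke_1)/k\big)_+\big\rangle\le C/k .$$

Since $k$ is arbitrary, we have, with probability tending to one,

$$\|PG_\eta\delta_{x_n}\|^2\ge|G_\eta(0,x_n)|^2\ge\mathrm e^{-2(1+\epsilon)n/\xi}\ge T^{-1+\epsilon^2}.\tag{28}$$

*The absorbed flux.* Use (21) with $B=\{y\in\square_{K\ell}:y_1\ge0\}$ and $K$ large. The first and last terms have norm at most $\|\varphi\|$, which is tight.

For $u$ on the face, (10), (11) and (27) give $\langle\|G_\eta\delta_u\|^2\rangle\le C\ell$. Together with (4), this yields $\langle\|G_\eta Pf\|^s\rangle\le C\ell^{s/2}$.

The rest of $f$ lies at distance at least $K\ell/2$ from $x_n$, and $\|G_\eta\|\le2T$. Hence $\langle\|G_\eta(1-P)f\|^s\rangle\le CT^s\mathrm e^{-cK\ell}\le C$.

It follows that $\eta\|G_\eta\delta_{x_n}\|^2\le\ell^2/T$ with probability tending to one. This is negligible compared with (28), so $\theta_n\to1$.

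Eqs. (13) and (23) now give $\liminf TA_L(T)/\ell\ge\pi\rho\xi$, after letting $\epsilon\to0$. With (10) and (27), this proves Theorem 1(a). ∎

## 5. The converse: reduction to decay in one direction

**Proposition 4.** *Let $E_k\to E$, $\eta_k\downarrow0$ and $n_k\to\infty$. At energy $E_k$ and absorption $\eta_k$, consider either the bulk Green function, or the Green function (5) of a sample with $L_k/n_k\to\infty$. Suppose that its attenuation satisfies*

$$\langle a_k(0,n_ke_1)\rangle\ge c_0\,n_k\qquad\text{for some }c_0>0 .$$

*Then all energies in a neighbourhood of $E$ are localised.*

### 5.1 Proof of Theorem 1(b)

By (10), it suffices to prove that $E$ is localised if $TA_L(T)\le C_0\ell$ along a sequence with $T\to\infty$ and $L/\ell\to\infty$.

By (16), each layer with $\mathbb P(\theta_n\ge1/2)\ge1/4$ contributes at least $\pi p_0/8$ to (13). Hence, for a large fixed $K$, some $n\in[\ell,K\ell]$ has $\mathbb P(\theta_n<1/2)>3/4$. On the event $\theta_n<1/2$,

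$$\kappa\,|G_\eta(0,x_n)|^2\le\eta\,\|G_\eta\delta_{x_n}\|^2 .\tag{29}$$

The norm on the right might be very large. However, (11) gives $\langle\|G_\eta\delta_0\|^2\rangle\le C\ell$. By the second part of Lemma 2(ii), we then have, with probability tending to one,

$$|G_\eta(0,x_n)|\,\|G_\eta\delta_{x_n}\|\le\ell\,\|G_\eta\delta_0\|\le\ell^2 .\tag{30}$$

Combining (29) and (30) gives $\kappa|G_\eta(0,x_n)|^4\le\eta\,\ell^4$. So the attenuation exceeds $\ell/5$ with probability at least $1/2$. Its negative part has bounded mean, and thus its mean is at least $n/(11K)$ for large $T$. Proposition 4 applies. ∎

### 5.2 Proof of Theorem 2

Let $E_k\to E$ be localised energies with $\xi(E_k)\le K$. By Section 4.1 and uniform integrability, we can choose $n_k\to\infty$ and $\eta_k\downarrow0$ such that the bulk attenuation satisfies $\langle a_k(0,n_ke_1)\rangle\ge n_k/(2K)$. By Proposition 4, $E$ is an interior point of the localised set.

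The choice $E_k=E$ shows that this set is open. The general case shows that $\xi\to\infty$ at its boundary. Finally, $\rho\ge7p_0/8$ uniformly on bounded sets of localised energies. ∎

## 6. Decay in one direction implies localisation

The difficulty in Proposition 4 is that nothing is assumed about the transverse directions. Lattice symmetry provides Green functions which decay in other directions, but they belong to different boundary conditions. We shall use them in turn to extend local solutions of the Schrödinger equation, and then count these solutions.

### 6.1 A stationary limit

We drop the index $k$. Choose $\mathbf x$ uniformly in $\{0,\dots,n-1\}\times\{0,\dots,\lfloor\sqrt n\rfloor\}^{d-1}$, independently of the potential. Consider the fields

$$V_{\mathbf x+y},\qquad G(\mathbf x+y,\mathbf x+z),\qquad b(y,z)=a(0,\mathbf x+z)-a(0,\mathbf x+y).$$

For fixed $y,z$ they are defined with probability tending to one. By Lemma 2 they are tight, and $b(y,z)$ is uniformly integrable.

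A subsequence converges in law to a triple $(V,G,b)$ on $\mathbb Z^d$. The limit is stationary, because the law of $\mathbf x$ is asymptotically translation invariant. It has the following properties.

- $V$ has its original law.
- $G$ is symmetric, solves $(H-E)G=1$ and satisfies the bounds of Section 3.3.
- $b(x,z)=b(x,y)+b(y,z)$, and (15) gives $\mathbb P(|b(y,z)|>a(y,z)+t)\le C\mathrm e^{-t}$.
- $\langle b(0,e_1)\rangle\ge c_0$. Indeed, the average over the depth telescopes, and the transverse shift changes the mean attenuation by $O(\sqrt n)$.

By the ergodic theorem, $b(0,je_i)/j$ converges in $L^1$ to a limit $\nu_i$. This limit is invariant under all translations, since

$$b(y,y+je_i)-b(0,je_i)=b(je_i,y+je_i)-b(0,y)$$

is bounded in $L^1$. Decomposing $y$ along the axes gives $\langle|b(0,y)-\nu\cdot y|\rangle=o(|y|)$. Hence Lemma 3 applies to $G$, with the seminorm $|\nu\cdot y|$.

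Since $\langle\nu_1\rangle\ge c_0$, the support of the law of $\nu$ contains a vector $v\ne0$. Put $K_0=(2d+1)/s_0$. Let $\mathcal E(v,\epsilon,R)$ be the closed set of potentials for which there exists a symmetric kernel $G$ on $\square_R$ such that $(H-E)G(\cdot,y)=\delta_y$ on $\square_{R-1}$ and

$$|G(x,y)|\le\min\big(R^{K_0},\ \mathrm e^{\epsilon R-|v\cdot(x-y)|}\big)\qquad\text{for all }x,y\in\square_R .\tag{31}$$

The event $\mathcal A=\{|\nu-v|_1<\epsilon/4\}$ has positive probability. It is independent of $V$, because $\mathbb P(\mathcal A\mid V)$ is a translation invariant function of an i.i.d. field. By Lemma 3 and Lemma 2(i), $\mathbb P(\mathcal A\setminus\mathcal E)\to0$. Therefore

$$\mathbb P\big(\mathcal E(v,\epsilon,R)\big)\to1\qquad\text{as }R\to\infty,\text{ for every }\epsilon>0 .\tag{32}$$

The same holds for the images of $v$ under permutations and reflections of the coordinates. These images span $\mathbb R^d$, so we can choose a basis $v_1,\dots,v_d$ among them. Define

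$$t_j(x)=\frac{v_j\cdot x}{|v|_\infty},\qquad|x|_*=\max_j|t_j(x)|,\qquad B(z,r)=\{x\in\mathbb Z^d:|x-z|_*\le r\}.$$

Each $t_j$ changes by at most one along an edge. From now on, constants may depend on the $v_j$.

### 6.2 Extension of local solutions

A *solution on $D$* is a bounded function $\phi$ on $\mathbb Z^d$ with $(H-E)\phi=0$ at the sites of $D$. Call a set $I\subset B(z,r)$ *free* if, for each $y\in I$, there is a solution $\phi_y$ on $B(z,3r)$ with

$$\phi_y(y')=\delta_{yy'}\quad(y'\in I),\qquad\|\phi_y\|_\infty\le\mathrm e^{\sqrt r}.$$

Let $h(z,r)$ be the largest cardinality of a free set. It depends only on the potential in $B(z,3r)$.

Almost surely, $E$ is not a Dirichlet eigenvalue of this ball. A solution is then determined in the ball by its values at the exterior neighbours. Hence

$$h(z,r)\le Cr^{d-1}.\tag{33}$$

Fix an integer $M\ge20$. Consider the points of $\mathbb R^d$ whose coordinates $t_j$ all lie in $10r\mathbb Z$ and have modulus at most $(M-2)r$. Round them to lattice sites $z_1,\dots,z_J$. We have $J\ge(M/10)^d$, and the balls $B(z_i,3r)$ are disjoint for large $r$.

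**Lemma 5.** *For fixed $M$, with probability tending to one as $r\to\infty$,*

$$h(0,Mr)\ge\sum_{i=1}^Jh(z_i,r).\tag{34}$$

*Proof.* Take $R=\lceil CMr\rceil$ such that $B(0,4Mr)\subset\square_{R-1}$. Apply (32) with $\epsilon$ small, depending on $M$. With probability tending to one, there are then kernels $G_1,\dots,G_d$ as in (31) such that

$$|G_j(x,y)|\le\mathrm e^{-cr}\qquad\text{whenever }|t_j(x-y)|\ge r/2 .\tag{35}$$

Let $Y=\bigcup_iB(z_i,r)\subset B(0,Mr)$, and fix one centre $z$. For $x\in Y$ and each $j$,

$$|t_j(x-z)|\le r+C\qquad\text{or}\qquad|t_j(x-z)|\ge9r-C .\tag{36}$$

For $0\le j\le d$, define

$$D_j=\big\{x:\ |t_i(x)|\le4Mr-2j\ \text{ for }i\le j,\quad|t_i(x-z)|\le3r-2j\ \text{ for }i>j\big\}.$$

Thus $D_0=B(z,3r)$ and $D_d\supset B(0,3Mr)$. By (36), $Y\cap D_{j-1}\subset D_j$.

Let $\phi_0$ be a solution on $D_0$, bounded by $\mathrm e^{\sqrt r}$. We extend it one direction at a time. Given a solution $\phi_{j-1}$ on $D_{j-1}$, set

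$$f=(H-E)(1_{D_{j-1}}\phi_{j-1}),\qquad f'=f\cdot1_{\{|t_j(\cdot-z)|\le2r\}},\qquad\phi_j=G_jf' ,$$

with $\phi_j=0$ outside $\square_R$. The source $f$ is supported on the endpoints of edges leaving $D_{j-1}$, and $\|f\|_\infty\le2d\|\phi_{j-1}\|_\infty$.

At a point of the support of $f'$, some constraint $i\ne j$ defining $D_{j-1}$ is within one of equality. That point therefore lies outside $D_j$. So $\phi_j$ is a solution on $D_j$, and (31) gives $\|\phi_j\|_\infty\le R^C\|\phi_{j-1}\|_\infty$.

Since $G_j$ is symmetric, $G_jf=1_{D_{j-1}}\phi_{j-1}$. Let $x\in Y$.

- In the first case of (36), the bound (35) applies to $G_j(f-f')(x)$.
- In the second case, it applies to $G_jf'(x)$, while $x\notin D_{j-1}$.

In both cases, $\phi_j(x)$ differs from $(1_{D_{j-1}}\phi_{j-1})(x)$ by $O(\mathrm e^{-cr})$, with a smaller $c$. As $Y\cap D_{j-1}\subset D_j$, we get

$$1_{D_j}\phi_j=1_{D_{j-1}}\phi_{j-1}+O(\mathrm e^{-cr})\qquad\text{on }Y .$$

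After $d$ steps we have a solution on $B(0,3Mr)$, bounded by $R^C\mathrm e^{\sqrt r}$. Up to $O(\mathrm e^{-cr})$, it equals $\phi_0$ on $B(z,r)$ and vanishes on the other balls $B(z_i,r)$.

Choose a free set of maximal cardinality in each ball, let $I$ be their union, and extend all the associated solutions. The matrix of their values on $I$ has size polynomial in $r$, and its entries differ from those of the identity by $O(\mathrm e^{-cr})$. Inverting it gives exactly interpolating solutions, bounded by $2R^C\mathrm e^{\sqrt r}\le\mathrm e^{\sqrt{Mr}}$. So $I$ is free in $B(0,Mr)$. ∎

### 6.3 Volume against surface

We claim that $\mathbb P(h(0,r)\ge1)\to0$. Suppose instead that this probability is at least $p_*\in(0,1/2]$ for arbitrarily large $r$. Choose $M$ so large that $p_*J\ge16$ and $p_*J/2\ge2M^{d-1}$.

Assume that $\mathbb P(h(0,r)\ge k)\ge p_*$. The variables $h(z_i,r)$ are i.i.d. By Chebyshev's inequality, with probability at least $3/4$, at least $p_*J/2$ of them are $\ge k$. For all large $r$, (34) also holds with probability at least $3/4$. Hence

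$$\mathbb P\big(h(0,Mr)\ge2M^{d-1}k\big)\ge1/2\ge p_* .$$

By iteration, $h(0,M^jr)\ge2^jM^{j(d-1)}$ with positive probability for every $j$. This contradicts (33) and proves the claim.

Now define

$$\zeta(z,r)=\sup\Big\{\max_{B(z,r)}|\phi|:\ \phi\text{ a solution on }B(z,3r),\ \|\phi\|_\infty\le1\Big\}\le1 .$$

If $h(0,r)=0$, no single site is free, and so $\zeta(0,r)\le\mathrm e^{-\sqrt r}$. Thus

$$\boxed{\ \mathbb P\big(\zeta(0,r)\le\mathrm e^{-\sqrt r}\big)\to1\quad\text{as }r\to\infty\ }\tag{37}$$

This is a starting estimate for multiscale analysis. The appendix deduces from it that (4) holds in a neighbourhood of $E$, which completes the proof of Proposition 4.

## 7. Discussion: comparison with the isotropic wire

Let $E$ be localised.

**Exponent of the tail.** Since $\mathcal N_L$ is non-increasing,

$$\frac{m_L(T^{1+\epsilon})-m_L(T)}{T^{1+\epsilon}}\le\mathcal N_L(T)\le\frac{m_L(T)}{T}.$$

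Theorem 1 therefore gives

$$\mathcal N_L(\tau)=\tau^{-1+o(1)}\qquad\text{for }\tau\to\infty,\ L/\ln\tau\to\infty .\tag{38}$$

In the isotropic wire, taking $N\to\infty$ first turns the Laguerre ensemble of [5] into a Marchenko-Pastur law for the inverse delays. This is the stationary solution of the resolvent equation of [6,11], and it gives $\mathcal N(\tau)\propto\tau^{-1/2}$. In the Anderson insulator, (38) holds however large $N$ is. That equation therefore cannot describe the long delays at a localised energy, which confirms the objection of [6] for the insulating phase.

**Wigner time delay.** Let $\tau_{\mathrm W}=\mathrm{tr}\,\mathcal Q/N$. Lemma 2(iii) implies $\mathrm{Im}\,\Sigma_n>0$ almost surely, so that $\langle\tau_{\mathrm W}\rangle=2\pi\sum_n\langle\tilde p(\Sigma_n)\rangle$. By (16), this mean is of order $L$.

Typical values are much smaller. For $T=N^2$ we have $\mathbb P(\max_j\tau_j>T)\le Nm_L(T)/T\to0$. Markov's inequality then gives, for every $K>0$,

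$$\limsup_{L\to\infty}\mathbb P(\tau_{\mathrm W}>K\ln N)\le\frac{2\pi\rho\,\xi}{K}.\tag{39}$$

## 8. Conclusion

For the Anderson model under (H), the truncated mean delay grows like $\ln T$ exactly at the localised energies. Its coefficient is the amplitude $\pi\rho\xi$ known for a weakly disordered chain, and it diverges at any mobility edge. Reflection data on one face thus determine the localised set and, given the density of states, the localisation length.

Two points are not settled here. First, the amplitude is obtained in logarithmic mean: we do not prove that $\tau\,\mathcal N_L(\tau)$ itself converges. Second, Theorem 1(b) gives no rate of divergence, and it does not assert that non-localised energies exist. Scaling arguments suggest that, in the thermodynamic limit, $m_L(T)$ is of order $T^{1/2}$ in a metal and $T^{1/d}$ at the transition. Proving a power law lower bound outside the localised set is a natural next problem.

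## Appendix. From (37) to exponential decay of fractional moments

**Step 1: a multiscale recursion (after [20]).** Let $B_i=B(0,(20+10i)r)$ for $1\le i\le5$. For $i\le4$, cover the exterior neighbours of $B_i$ by a bounded number of balls $B(z,r)$ centred on such neighbours. Let $\zeta_i$ be the largest of the corresponding $\zeta(z,r)$. The four variables $\zeta_i$ depend on disjoint shells, so they are independent.

Let $G_{B_i}$ be the Dirichlet Green function at energy $E$, and put $\mathcal G_i=2d\sum_{x,y}|G_{B_i}(x,y)|$. A solution $\phi$ on $B(0,90r)$ satisfies

$$\max_{B_i}|\phi|\le\mathcal G_i\,\zeta_i\,\max_{B_{i+1}}|\phi| .$$

Hence $\zeta(0,30r)\le\prod_{i=1}^4\mathcal G_i\zeta_i$.

Lemma 2(i) gives $\langle\mathcal G_i^{s_0}\rangle\le Cr^{2d}$. We separate the $\mathcal G_i$ from the $\zeta_i$ by the Cauchy-Schwarz inequality, and use independence and $\zeta\le1$. For $0<\sigma\le s_0/8$ this gives

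$$\langle\zeta(0,30r)^\sigma\rangle\le C\,r^{C\sigma}\,\langle\zeta(0,r)^\sigma\rangle^2 ,\tag{A.1}$$

with $C$ independent of $\sigma$.

Take $r_0$ large, $\sigma=1/\ln r_0$, $r_k=30^kr_0$ and $u_k=\langle\zeta(0,r_k)^\sigma\rangle$. Then $u_{k+1}\le C_12^ku_k^2$, with $C_1\ge1$ independent of $r_0$. Equivalently, $w_k=C_12^{k+1}u_k$ satisfies $w_{k+1}\le w_k^2$.

By (37), $w_0\le1/2$ if $r_0$ is large. So $u_k\le2^{-2^k}$, which decays faster than any power of $r_k$.

**Step 2: the Green function of a ball.** Fix $s=s_0/4$, and let $B=B(0,3r+1)$ with $r=r_k$. If $u\in B$ has a neighbour outside $B$, then $G_B\delta_u$ is a solution on $B(0,3r)$. Thus $|G_B(0,u)|\le\zeta(0,r)\max|G_B|$.

By the Cauchy-Schwarz inequality, the sum over edges $(u,u')$ leaving $B$,

$$\Delta=\sum_{(u,u')}\langle|G_B(0,u)|^s\rangle ,$$

decays faster than any power of $r_k$. For fixed $k$, the resolvent identity and Lemma 2(i) show that $\Delta$ is continuous in the energy $E'+\mathrm i\eta$, for $\eta\ge0$.

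**Step 3: a finite volume criterion (after [14]).** We now work at energy $E'+\mathrm i\eta$, with $\eta>0$. Let $B^+$ consist of $B$ and its exterior neighbours, and let $G_{\rm out}$ be the Green function of $\mathbb Z^d\setminus B^+$. For $y\notin B^+$, the resolvent identity gives

$$g_\eta(0,y)=\sum_{(u,u'),(v,v')}G_B(0,u)\,g_\eta(u',v)\,G_{\rm out}(v',y),\tag{A.2}$$

$$G_{\rm out}(v',y)=g_\eta(v',y)-\sum_{(w,w')}G_{\rm out}(v',w')\,g_\eta(w,y),\tag{A.3}$$

where $(v,v')$ and $(w,w')$ run over the edges leaving $B^+$.

In (A.2), only the middle factor depends on $V_{u'}$ and $V_v$. Lemma 2(i) bounds its conditional moment of order $s$, and the two remaining factors are independent.

In (A.3), condition on all site energies except $V_{v'},V_{w'}$. The rank-two perturbation formula writes $g_\eta(w,y)$ as a ratio $q_1/q_2$ of multi-affine polynomials. If $q_1\neq0$, Lemma 1 and the Cauchy-Schwarz inequality give, for the conditional averages,

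$$\langle|q_1/q_2|^{2s}\rangle^{1/2}\le C\big([q_1]/[q_2]\big)^s\le C'\big/\langle|q_2/q_1|^s\rangle\le C'\langle|q_1/q_2|^s\rangle .$$

Together with Lemma 2(i), this yields

$$\langle|G_{\rm out}(v',w')\,g_\eta(w,y)|^s\rangle\le C\langle|g_\eta(w,y)|^s\rangle .$$

Combining these bounds,

$$\langle|g_\eta(0,y)|^s\rangle\le Cr^{2d}\Delta\max_{|w|_*\le3r+3}\langle|g_\eta(w,y)|^s\rangle .\tag{A.4}$$

By Step 2, we can fix $k$ so that the prefactor is at most $1/2$ for all $E'$ near $E$ and all $\eta\le\eta_0$, with some $\eta_0>0$. Iterating (A.4), with translation invariance and Lemma 2(i), gives (4) in this range. For $\eta_0\le\eta\le1$, (4) follows from the deterministic Combes-Thomas bound $|g_\eta(x,y)|\le2\eta^{-1}\mathrm e^{-c\eta|x-y|}$ [22]. ∎
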